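\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\grad}{\nabla}
\newcommand{\Hess}{\nabla^2}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

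\title{A First-Order Continuous-Time Limit for the\\Nonsmooth Difference-of-Convex Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Niu showed that the damped difference-of-convex algorithm (DCA) for \(f=g-h\) tends to a Hessian-Riemannian gradient flow as its step \(\eta\) vanishes, provided that \(g,h\in C^2\) and \(g\) is strongly convex. The nonsmooth case was left open. We remove all smoothness assumptions on \(h\). Let \(g\) be strongly convex with locally Lipschitz gradient, and let \(h\) be any finite convex function. We prove that, from Lebesgue-almost every initial point, the limiting differential inclusion has exactly one solution, and damped DCA follows it on compact time intervals with error \(O(\eta)\), whichever subgradients are selected. Under global bounds, the asymptotic error constant has an explicit polynomial tail governed by the condition number of \(g\). The order of convergence is optimal, and the exceptional null set cannot be removed. The regularity of \(g\) is optimal on the H\"older scale: we construct strongly convex \(g,h\) on \(\R^3\), of class \(C^{1,\alpha}_{\mathrm{loc}}\) for every \(\alpha<1\), for which damped DCA has no vanishing-step limit on an open set of initial points.
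\end{abstract}

\noindent\textbf{Keywords.}
Damped DCA, nonsmooth DC programming, differential inclusion, almost-everywhere uniqueness, Euler scheme, bounded variation.

\medskip
\noindent\textbf{MSC 2020.}
90C26, 34A60, 34A12, 49J52, 65L20.

\section{Introduction}
\label{sec:intro}

A difference-of-convex (DC) program is a problem
\[
\min_{x\in\R^n} f(x):=g(x)-h(x)
\]
with convex components \(g\) and \(h\). The DC algorithm (DCA) of Pham Dinh and Le Thi \cite{PhamLeThi} picks \(z_k\in\partial h(x_k)\) and takes for \(x_{k+1}\) a minimizer of \(g-\ip{z_k}{\cdot}\). Niu \cite{Niu} studied a damped version which, in the dual coordinate \(y_k=\grad g(x_k)\), reads
\[
y_{k+1}=(1-\eta)y_k+\eta z_k,\qquad \eta\in(0,1].
\]
The central result of that paper \cite[Theorem~2.2]{Niu} assumes that \(g,h\in C^2\) and that \(g\) is strongly convex. It states that the interpolated iterates converge on compact time intervals, as \(\eta\downarrow0\), to the solution of
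\begin{equation}
\label{eq:smooth}
\Hess g(x)\dot x=-\grad f(x).
\end{equation}
Under these assumptions the dual vector field is locally Lipschitz, and the theorem follows from the classical theory of Euler's method.

Many DC models, however, have a nonsmooth \(h\), such as a norm or a pointwise maximum. For these, \cite[Section~5]{Niu} proposes the inclusion
\begin{equation}
\label{eq:flow}
\dot y+y\in\partial h(\grad g^*(y)),\qquad x=\grad g^*(y),
\end{equation}
and leaves its well-posedness and descent property open. Existence and descent follow from standard arguments. The difficulty is uniqueness. Trajectories can branch at the kinks of \(h\), the kinks may be dense, and compactness alone yields only subsequential limits of the algorithm, with no rate. We show that, nevertheless, for almost every initial point the solution is unique and the interpolated iterates \(x^\eta\) satisfy
\begin{equation}
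\label{eq:rate-intro}
\max_{0\le t\le S}\norm{x^\eta(t)-x(t)}=O(\eta).
\end{equation}
This is the same order as for smooth data.

The closest earlier work concerns differential equations with rough vector fields. If \(g=\frac12\norm{\cdot}^2\), the field \(b\) in \eqref{eq:flow} satisfies the one-sided bound \(\ip{b(y)-b(y')}{y-y'}\ge-\norm{y-y'}^2\). For such fields the backward flow is Lipschitz. Cardaliaguet and Souganidis \cite{CS} proved forward uniqueness from almost every point, and Lions and Seeger \cite{LS} developed a full theory. The one-sided bound is lost for general \(g\), even a smooth one. For example, if \(h(x)=|\ip{e_1}{x}|\), then \(b\) jumps by \(2e_1\) across a hypersurface with normal \(\Hess g^*(y)e_1\), and a one-sided bound in any fixed inner product would force this normal to have constant direction.

In our setting \(b\) has locally bounded variation (BV), and its divergence is a possibly singular measure bounded from below. The theory of DiPerna and Lions \cite{DL} and Ambrosio \cite{Ambrosio} has been extended to nearly incompressible BV fields by Bianchini and Bonicatto \cite{BB}, and Bianchini and De~Nitti \cite{BD} proved that the resulting flow is differentiable in measure. Ambrosio, Bianchini, Renzi and Vitillaro \cite{ABRV} recently obtained forward well-posedness for a class of special fields of bounded deformation with divergence bounded from below. These results concern flows that transport densities, and they do not exclude other trajectories from the same initial points. The distinction matters: uniqueness of trajectories from almost every point holds for divergence-free \(W^{1,p}\) fields when \(p>n\) \cite{CC}, but can fail when \(p<n\) \cite{BCD}. For Euler-type schemes with Sobolev fields, the error bounds of \cite{Cortopassi,CCCDS} are logarithmic in the step and averaged over initial points. Estimate \eqref{eq:rate-intro} is linear in the step and holds at individual initial points.

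\paragraph{Contributions.}
We prove three results.
\begin{enumerate}
\item For strongly convex \(g\) with locally Lipschitz gradient and arbitrary finite convex \(h\), uniqueness and \eqref{eq:rate-intro} hold from almost every initial point. The bound is uniform over subgradient selections and allows variable steps (Theorem~\ref{thm:main}).
\item Almost every trajectory is Lipschitz stable against all approximate trajectories. Under global bounds, the stability constant is an explicit multiple of \(J^{\sqrt\kappa}\), where \(\kappa\) is the condition number of \(g\) and \(J\) is an integrable volume-expansion factor (Theorem~\ref{thm:stability}).
\item If the gradients of \(g\) and \(h\) have only the modulus of continuity \(d\log^8(1/d)\), then uniqueness and convergence can both fail on an open set (Theorem~\ref{thm:counter}).
\end{enumerate}

Section~\ref{sec:dual} sets up the scheme and the inclusion. Section~\ref{sec:structure} shows that, at small scales, the dual field is nearly monotone in each coordinate of a suitable basis. Section~\ref{sec:limit} deduces that trajectories can separate only if volume grows, and proves the main theorem. Section~\ref{sec:sharp} contains the counterexamples.

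\section{Dual-Coordinate Formulation of the Nonsmooth Flow}
\label{sec:dual}

In Sections~\ref{sec:dual}--\ref{sec:limit} we assume that \(g,h:\R^n\to\R\) satisfy
\begin{equation}
\label{eq:standing}
g\text{ is \(\mu\)-strongly convex},\qquad \grad g\text{ is locally Lipschitz},\qquad h\text{ is convex},
\end{equation}
where \(\mu>0\). Put
\[
P:=\grad g^*=(\grad g)^{-1},\qquad T:=\partial h\circ P.
\]
The map \(P\) is \(\mu^{-1}\)-Lipschitz, and both \(P\) and \(\grad g\) preserve null sets. The map \(T\) is locally bounded and has closed graph and nonempty convex values. We write \(B_r(y)\) for an open ball, \(B_r:=B_r(0)\), and \(|U|\) for Lebesgue measure. For \(u\in\R\), let \(u^\pm:=\max\{\pm u,0\}\).

\subsection{The damped scheme and the limiting inclusion}

A \emph{run of mesh} \(\eta\in(0,1]\) from \(x_0\) is a sequence with \(y_0=\grad g(x_0)\) and
\[
y_{k+1}=(1-\eta_k)y_k+\eta_kz_k,\qquad z_k\in\partial h(x_k),\qquad x_k=P(y_k),
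\]
where \(0<\eta_k\le\eta\) and \(\sum_k\eta_k=\infty\). Let \(t_k:=\sum_{j<k}\eta_j\), let \(y^\eta\) be the piecewise affine curve with \(y^\eta(t_k)=y_k\), and let \(x^\eta:=P(y^\eta)\). For constant steps these are the interpolants of \cite{Niu}.

A \emph{solution} of \eqref{eq:flow} is a locally absolutely continuous curve \(y\) with \(\dot y+y\in T(y)\) almost everywhere. We use two standard facts about upper semicontinuous inclusions with compact convex values \cite[Sections~1.4 and~2.1]{AC}. First, a solution exists from every point and can be continued as long as it stays bounded. Second, if absolutely continuous curves \(w_j\) converge uniformly on a compact interval and
\begin{equation}
\label{eq:closure}
\dot w_j+w_j\in\conv T(\bar B_{r_j}(w_j))\quad\text{a.e.},\qquad r_j\to0,
\end{equation}
then their limit is a solution.

\begin{proposition}
\label{prop:energy}
Along every solution, \(f(x(t))\) is locally Lipschitz and
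\[
\frac{\dd}{\dd t}f(x(t))=-\ip{\dot x(t)}{\dot y(t)}\le-\mu\norm{\dot x(t)}^2\qquad\text{for a.e. }t.
\]
If \(\{f\le f(x_0)\}\) is bounded, every maximal solution from \(x_0\) is global.
\end{proposition}

\begin{proof}
The functions \(y\), \(x\), \(g\circ x\) and \(h\circ x\) are locally Lipschitz. Let \(t\) be an interior time at which they are differentiable and \(z:=\dot y(t)+y(t)\in\partial h(x(t))\). The function \(s\mapsto h(x(s))-\ip{z}{x(s)}\) is minimal at \(t\), so \((h\circ x)'(t)=\ip{z}{\dot x(t)}\). Subtracting this from \((g\circ x)'=\ip{y}{\dot x}\) gives the identity. The inequality follows from strong monotonicity of \(\grad g\), and the last claim from continuation.
\end{proof}

\subsection{Approximate solutions and a measure on trajectories}

Until Section~\ref{sec:main} we add the global bounds
\begin{equation}
\label{eq:global}
\grad g\text{ is \(L\)-Lipschitz},\qquad h\text{ is \(\ell\)-Lipschitz},\qquad \kappa:=L/\mu,
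\end{equation}
and we fix \(R>\ell\) and \(S>0\). Since \(T\) takes values in \(\bar B_\ell\), dual runs and solutions that start in \(\bar B_R\) stay there and are \(2R\)-Lipschitz.

\begin{definition}
For \(r>0\), an \emph{\(r\)-solution} is an absolutely continuous curve \(w\) such that \(\dot w+w\in T(\bar B_r(w))\) almost everywhere.
\end{definition}

\begin{lemma}
\label{lem:run}
For every run of mesh \(\eta\) with \(y_0\in\bar B_R\), there is a \(4R\eta\)-solution \(w\) with \(w(0)=y_0\) and \(\norm{w(t)-y^\eta(t)}\le2R\eta\) for all \(t\).
\end{lemma}

\begin{proof}
Solve \(\dot w+w=z_k\) on \([t_k,t_{k+1}]\), with \(w(0)=y_0\). Then \(u:=w-y^\eta\) satisfies \(\dot u+u=y_k-y^\eta\) there, and \(\norm{y_k-y^\eta}\le2R\eta\). Hence \(\norm u\le2R\eta\) and \(\norm{w-y_k}\le4R\eta\).
\end{proof}

\begin{lemma}
\label{lem:measure}
There is a finite measure \(\Pi\) on \(C([0,S];\bar B_R)\) whose support \(\Gamma\) is a compact set of solutions, and whose image under \(\gamma\mapsto\gamma(t)\) has a Borel density \(\rho_t\) with
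\[
\rho_0=\mathbf 1_{B_R},\qquad 0\le\rho_t\le e^{nt}\qquad(0\le t\le S).
\]
\end{lemma}

\begin{proof}
Let \(h_\eps\) and \(P_\eps\) be mollifications at scale \(\eps\), and put \(T_\eps:=\grad h_\eps\circ P_\eps\). The matrix \(\D T_\eps\) is a product of two symmetric positive semidefinite matrices, so \(\operatorname{div}T_\eps\ge0\). By Liouville's formula, the flow of \(T_\eps-\mathrm{id}\) has Jacobian at least \(e^{-nt}\). Let \(\Pi_\eps\) be the image of Lebesgue measure on \(B_R\) under the map sending a point to its trajectory. These measures satisfy the stated density conditions and are carried by the compact set of \(2R\)-Lipschitz curves in \(\bar B_R\). A weak cluster point \(\Pi\), as \(\eps\downarrow0\), inherits the density conditions. Each curve in \(\supp\Pi\) is a uniform limit of mollified trajectories. Since \(T_\eps(y)\in\conv T(\bar B_{(L+\kappa)\eps}(y))\), it is a solution by \eqref{eq:closure}.
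\end{proof}

We measure the expansion of volume along \(\gamma\in\Gamma\) by
\begin{equation}
\label{eq:J}
J_t(\gamma):=\frac{e^{nt}}{\rho_t(\gamma(t))}\in[1,\infty],
\qquad\text{so that}\qquad
\int J_t\dd\Pi=e^{nt}\,|\{\rho_t>0\}|\le e^{nt}|B_R|.
\end{equation}
Note that \(J_0=1\) for \(\Pi\)-almost every curve.

\section{Local Structure of the Dual Vector Field}
\label{sec:structure}

In this section \(C\) denotes constants that depend only on \(n,\mu,L\). The gradient of a convex function is locally BV \cite[Section~6.3]{EG}. A bi-Lipschitz change of variables preserves this class and changes total variation by at most a constant factor \cite[Theorem~3.16]{AFP}. Thus \(T\) is single-valued almost everywhere and locally BV, and the Radon measure \(m:=|\D T|\) satisfies
\begin{equation}
\label{eq:compare}
|\D^2h|(U)\le C\,m(\grad g(U))\qquad\text{for every open }U.
\end{equation}

\subsection{Oscillation and blow-ups}

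The first estimate controls every value of \(T\) in a ball. It plays the role of the asymmetric Lipschitz estimates in \cite{CC,BCD}.

\begin{lemma}
\label{lem:osc}
For all \(y\) and \(r>0\), one has \(\diam T(B_r(y))\le Cr^{1-n}m(B_{4\kappa r}(y))\).
\end{lemma}

\begin{proof}
Let \(x=P(y)\) and \(s=r/\mu\). Two applications of Poincar\'e's inequality give an affine function \(l\) with \(\int_{B_{4s}(x)}|h-l|\le Cs^2|\D^2h|(B_{4s}(x))\). By the interior estimate for convex functions \cite[Section~6.3]{EG}, the Lipschitz constant of \(h-l\) on \(B_{2s}(x)\) is at most \(Cs^{-n-1}\int_{B_{4s}(x)}|h-l|\). Now use \eqref{eq:compare} and the inclusions \(P(B_r(y))\subset B_s(x)\) and \(\grad g(B_{4s}(x))\subset B_{4\kappa r}(y)\).
\end{proof}

Let \(\mathcal Q\) be the set of \(n\times n\) matrices with all singular values in \([1,\sqrt\kappa]\). For \(Q\in\mathcal Q\), define the \emph{defect}
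\[
\Delta_Q(y,r):=\sup\bigl\{-[Q(z-z')]_i\,[Q(p-p')]_i\bigr\}\ge0,
\]
where the supremum is over \(1\le i\le n\), \(p,p'\in B_r(y)\), \(z\in T(p)\) and \(z'\in T(p')\). It vanishes when, in the coordinates given by \(Q\), each component of \(T\) is a nondecreasing function of the corresponding variable alone. It is lower semicontinuous in \(y\), and Lemma~\ref{lem:osc} gives
\begin{equation}
\label{eq:crude}
\begin{aligned}
\Delta_Q(y,r)&\le Cr^{2-n}m(B_{4\kappa r}(y)),\\
|\Delta_Q(y,r)-\Delta_{Q'}(y,r)|&\le C\norm{Q-Q'}\,r^{2-n}m(B_{4\kappa r}(y)).
\end{aligned}
\end{equation}

To improve the first bound we freeze the direction of \(\D T\), as is customary for BV fields \cite{Ambrosio,BB}. The DC structure forces this direction to be diagonalizable with nonnegative eigenvalues.

\begin{lemma}
\label{lem:blowup}
Let \(c:=12\kappa^2\). For \(m\)-almost every \(y\), there is \(Q\in\mathcal Q\) such that
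\[
\Delta_Q(y,r)=o\bigl(r^{2-n}m(B_{cr}(y))\bigr)\qquad\text{as }r\downarrow0.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: blow-up limits.}
Write \(\D T=Mm\) with \(|M|=1\). Let \(y\in\supp m\) be a Lebesgue point of \(M\) with respect to \(m\), and set \(M_0:=M(y)\). Fix \(z\in T(y)\), let \(x=P(y)\) and \(\omega_r:=r^{1-n}m(B_{cr}(y))\), and define
\[
P_r(\xi):=\frac{P(y+r\xi)-x}{r},\qquad
h_r(v):=\frac{h(x+rv)-h(x)-r\ip zv}{r\omega_r}.
\]
Then \(T_r:=\partial h_r\circ P_r=(T(y+r\,\cdot)-z)/\omega_r\). Lemma~\ref{lem:osc}, applied with radius \(3\kappa r\), shows that \(h_r\) is \(C\)-Lipschitz on \(B_{3/\mu}\). Also \(P_r(B_2)\subset B_{2/\mu}\).

Every sequence \(r\downarrow0\) therefore has a subsequence along which \(h_r\to\bar h\) uniformly on \(B_{3/\mu}\) and \(P_r\to\bar P\) locally uniformly. The map \(\bar P\) is a bi-Lipschitz homeomorphism, and its derivative lies almost everywhere in the compact convex set
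\[
\mathcal A:=\{A=A^\top:\ L^{-1}I\preceq A\preceq\mu^{-1}I\}.
\]
Put \(\bar T:=\partial\bar h\circ\bar P\) on \(B_2\). Passing to the limit in the subgradient inequality shows that
\begin{equation}
\label{eq:graph}
\xi_r\to\xi\in B_2,\ \ z_r\in T_r(\xi_r)
\quad\Longrightarrow\quad \dist(z_r,\bar T(\xi))\to0.
\end{equation}
Hence \(T_r\to\bar T\) almost everywhere and in \(L^1(B_2)\). Moreover \(|\D T_r|(B_2)\le1\), and the total variation of \(\D T_r-M_0|\D T_r|\) on \(B_2\) tends to zero. It follows that
\begin{equation}
\label{eq:tangent}
\D\bar T=M_0\lambda\quad\text{on }B_2,\qquad\text{for some measure }\lambda\ge0.
\end{equation}

\emph{Step 2: if \(\lambda\ne0\) for some limit, then \(M_0=HA\) with \(H=H^\top\succeq0\) and \(A\in\mathcal A\).}
Suppose first that \(M_0\) has rank at least two. For each nonzero row \(a^\top\) of \(M_0\), the measure \(a\lambda\) is a gradient, so the derivatives of \(\lambda\) in directions orthogonal to \(a\) vanish. Two independent rows force \(\lambda\) to be a positive multiple of Lebesgue measure. Then \(\bar T\) is affine and \(\grad\bar h\) is Lipschitz on \(\bar P(B_2)\). The chain rule \(\D\bar T=\Hess\bar h(\bar P)\,\D\bar P\) holds almost everywhere and gives the claim.

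Suppose next that \(M_0=a\nu^\top\) with \(\norm a=1\), and take \(\xi_0\in B_2\cap\supp\lambda\). The components of \(\bar T\) orthogonal to \(a\) are constant. Near \(\bar P(\xi_0)\) we can thus write \(\bar h(v)=\ip{\bar z}{v}+\psi(\ip av)\), with \(\bar z\perp a\) and \(\psi\) convex. Near \(\xi_0\), the measure \(\nu\lambda\) is then the gradient of \(\psi'(\ip a{\bar P})\). If \(\psi_\eps\) are mollifications of \(\psi\), this gradient is the distributional limit of the functions
\[
\psi_\eps''(\ip a{\bar P})\,\D\bar P\,a,
\]
which take values in the closed convex cone \(\{tAa:t\ge0,\ A\in\mathcal A\}\). Testing against a nonnegative bump at \(\xi_0\) shows that \(\nu=tAa\) for some such \(t\) and \(A\). Hence \(M_0=(taa^\top)A\).

\emph{Step 3: the basis.}
If \(\lambda=0\) for every limit, take \(Q=I\). Otherwise take \(Q=\sqrt L\,OA^{1/2}\in\mathcal Q\), where the orthogonal matrix \(O\) is chosen so that
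\[
QM_0Q^{-1}=OA^{1/2}HA^{1/2}O^\top
\]
is diagonal. Its entries are nonnegative. In both cases, and for every limit \(\bar T\), \eqref{eq:tangent} and convexity of \(B_2\) imply that \([Q\bar T(\xi)]_i\) agrees almost everywhere with a nondecreasing function of \([Q\xi]_i\). Thus
\[
[Q(\zeta-\zeta')]_i\,[Q(\xi-\xi')]_i\ge0\qquad\text{for }\zeta\in\bar T(\xi),\ \zeta'\in\bar T(\xi'),
\]
whenever \(\xi,\xi'\) lie outside a null set. A subdifferential is the convex hull of the limits of gradients taken outside any given null set \cite[Theorem~2.5.1]{Clarke}. The inequality is affine in each of \(\zeta,\zeta'\), so it extends to all \(\xi,\xi'\in B_2\). Finally, \(\Delta_Q(y,r)/(r\omega_r)\) is the defect of \(T_r\) on \(B_1\). By \eqref{eq:graph} it tends to zero along every subsequence of Step~1, and hence as \(r\downarrow0\).
\end{proof}

\subsection{A small measure controlling the defect}

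\begin{proposition}
\label{prop:defect}
Let \(c_1:=5\kappa(c+1)\). For every \(\eps>0\) there are a measure \(\sigma\ge0\) with \(\sigma(\R^n)\le\eps\), a number \(\delta>0\), and a map \(Q:\bar B_R\to\mathcal Q\) such that
\[
\Delta_{Q(y')}(y,r)\le r^{2-n}\sigma(B_{c_1r}(y))
\]
whenever \(y,y'\in\bar B_R\), \(\norm{y-y'}\le\delta\) and \(0<r\le\delta\).
\end{proposition}

\begin{proof}
Fix \(\tau>0\) and a dense sequence \((Q_j)\) in \(\mathcal Q\). The sets
\[
F_{j,k}:=\bigl\{y:\ \Delta_{Q_j}(y,r)\le\tau r^{2-n}m(\bar B_{cr}(y))\text{ for all }0<r\le1/k\bigr\}
\]
are closed and increase with \(k\). By Lemma~\ref{lem:blowup} and \eqref{eq:crude}, they cover \(m\)-almost every point. Hence there are \(k\) and finitely many disjoint compact sets \(K_j\subset F_{j,k}\) whose union \(K\) satisfies \(m(B_{R+1}\setminus K)\le\tau\). Choose \(\delta\) so that \(5\kappa\delta\le1/k\), \(c_1\delta\le1\), and the mutual distances of the \(K_j\) exceed \(10\kappa\delta\). Put \(Q(y'):=Q_j\) if \(\dist(y',K_j)\le5\kappa\delta\), and \(Q(y'):=I\) if there is no such \(j\).

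If \(B_{4\kappa r}(y)\) contains a point \(y''\in K_j\), then \(Q(y')=Q_j\) and
\[
\Delta_{Q_j}(y,r)\le\Delta_{Q_j}(y'',5\kappa r)\le C\tau r^{2-n}m(B_{c_1r}(y)).
\]
Otherwise \eqref{eq:crude} bounds the defect by \(Cr^{2-n}m(B_{4\kappa r}(y)\setminus K)\). So the measure
\[
\sigma:=C\bigl(\tau\,m|_{B_{R+1}}+m|_{B_{R+1}\setminus K}\bigr)
\]
has the required property. Its mass is at most \(\eps\) when \(\tau\) is small.
\end{proof}

\section{Stability and the Continuous-Time Limit}
\label{sec:limit}

\subsection{Separation requires volume growth}

Fix \(\Lambda\ge1\), which will bound \(J_S\), and set
\[
\Lambda_1:=11\sqrt n\,\Lambda^{\sqrt\kappa},\qquad
\Lambda_2:=2\sqrt\kappa\,\Lambda_1+2,\qquad
\Lambda_3:=e^S\sqrt{n\kappa}\,(\Lambda_2+3).
\]
Given a reference solution \(\gamma\) and a scale \(r\), we measure the separation of a curve \(w\) from \(\gamma\) by
\[
V_w(t):=3\sqrt n+\frac{e^{t-S}}{\sqrt\kappa\,r}\norm{w(t)-\gamma(t)}.
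\]
The idea of the next lemma is to attach one face of a box to \(w\) and the other faces to \(\gamma\). If the defect is small, solutions can hardly enter the box. The box can then grow only if the density in it drops. Moving neighborhoods with small flux are also central in \cite{BB,BD}; here one face follows an arbitrary approximate solution.

\begin{lemma}
\label{lem:box}
Let \(\gamma\in\Gamma\), \([a,b]\subset[0,S]\), \(Q\in\mathcal Q\), \(r>0\) and \(\tau\in(0,1]\). Assume that
\[
E:=r^{-2}\int_a^b\Delta_Q(\gamma(t),\Lambda_3r)\dd t\le1
\]
and that, for \(t=a\) and \(t=b\),
\begin{equation}
\label{eq:lebesgue}
\rho_t(\gamma(t))>0,\qquad
\int_{B_{\Lambda_3r}(\gamma(t))}|\rho_t(y)-\rho_t(\gamma(t))|\dd y\le\tau r^n\rho_t(\gamma(t)).
\end{equation}
Then \(\Theta:=e^{2\tau+nE}J_b(\gamma)/J_a(\gamma)\ge1\). Moreover, if \(w\) is an \(r\)-solution on \([a',b']\subset[a,b]\) with \(V_w\le\Lambda_1\) there, then
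\[
V_w(b')\le\Theta^{\sqrt\kappa}\,V_w(a').
\]
\end{lemma}

\begin{proof}
For a curve \(v\), write
\[
\hat v(t):=\frac{e^{t-S}}{\sqrt\kappa\,r}\,Q\bigl(v(t)-\gamma(t)\bigr),
\qquad\text{so that}\qquad
\hat v'=\frac{e^{t-S}}{\sqrt\kappa\,r}\,Q\bigl((\dot v+v)-(\dot\gamma+\gamma)\bigr).
\]
If \(\hat v(t)\) lies in the cube \(\mathcal C:=[-\Lambda_2-2,\Lambda_2+2]^n\), then \(v(t)\in B_{\Lambda_3r}(\gamma(t))\). For almost every \(t\in[a',b']\) there is a point \(p(t)\) with \(\dot w+w\in T(p)\) and \(\norm{\hat p-\hat w}\le1\). Since \(\norm{\hat w}\le\sqrt\kappa\,\Lambda_1\), we have \(\hat p\in\mathcal C\).

Put \(\beta(t):=r^{-2}\Delta_Q(\gamma(t),\Lambda_3r)\). For every \(\zeta\in\Gamma\), every \(i\), and almost every \(t\) with \(\hat\zeta(t)\in\mathcal C\), the definition of the defect gives
\begin{equation}
\label{eq:monotone}
\hat\zeta_i'\,\hat\zeta_i\ge-\beta\quad\text{on }[a,b],\qquad
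(\hat\zeta_i'-\hat w_i')(\hat\zeta_i-\hat p_i)\ge-\beta\quad\text{on }[a',b'].
\end{equation}
By the first inequality, for each constant \(k\ge1\),
\begin{equation}
\label{eq:static}
\frac{\dd}{\dd t}(\pm\hat\zeta_i-k)^+\ge-\beta\qquad\text{a.e. while }\hat\zeta\in\mathcal C.
\end{equation}
Take \(k=\Lambda_2\) and argue backward in time by continuity. Since \(E\le1\), every \(\zeta\in\Gamma\) with \(\hat\zeta(b)\in[-\Lambda_2,\Lambda_2]^n\) satisfies \(\hat\zeta\in\mathcal C\) on all of \([a,b]\).

Now fix a coordinate. Permuting the rows of \(Q\) and changing their signs does not affect \(\Delta_Q\). We may therefore assume that the coordinate is the first and that \(d:=\hat w_1(b')-\hat w_1(a')\ge0\). Define the moving face
\[
u(t):=\hat w_1(t)+2+\hat w_1(a')^-\qquad(t\in[a',b']),
\]
and extend it continuously by constants to \([a,b]\). Then \(u(a)=2+\hat w_1(a')^+\) and \(u(b)=u(a)+d\le\Lambda_2\). Suppose that \(\hat\zeta_1(t)>u(t)\). If \(t\in[a',b']\), then \(\hat\zeta_1-\hat p_1\ge1\). Otherwise \(\hat\zeta_1\ge2\) and \(u'=0\). In both cases \eqref{eq:monotone} applies, and
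\begin{equation}
\label{eq:moving}
\frac{\dd}{\dd t}(\hat\zeta_1-u)^+\ge-\beta\qquad\text{a.e. while }\hat\zeta\in\mathcal C.
\end{equation}
Consider the boxes
\[
U_b:=[-1,u(b)]\times[-1,1]^{n-1},\qquad
U_a:=[-1-E,u(a)+E]\times[-1-E,1+E]^{n-1}.
\]
Integrating \eqref{eq:moving} and \eqref{eq:static} with \(k=1\) shows that \(\hat\zeta(b)\in U_b\) implies \(\hat\zeta(a)\in U_a\). Hence
\begin{equation}
\label{eq:mass}
\Pi\{\hat\zeta(b)\in U_b\}\le\Pi\{\hat\zeta(a)\in U_a\}.
\end{equation}

Let \(\omega:=(e^S\sqrt\kappa\,r)^n/|\det Q|\). For \(t\in\{a,b\}\), the set that corresponds to \(U_t\) in the original coordinates lies in \(B_{\Lambda_3r}(\gamma(t))\) and has volume \(\omega e^{-nt}|U_t|\ge(2r)^n\). By \eqref{eq:lebesgue}, the ratio of \(\Pi\{\hat\zeta(t)\in U_t\}\) to \(\omega|U_t|/J_t(\gamma)\) lies in \([1-\tau/2,1+\tau/2]\subset[e^{-\tau},e^\tau]\). With \(l:=1+u(a)\ge3\), we have
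\[
|U_b|=2^{n-1}(l+d),\qquad |U_a|=2^{n-1}(1+E)^{n-1}(l+2E)\le2^{n-1}e^{nE}l.
\]
So \eqref{eq:mass} yields \(l+d\le\Theta l\). The admissible choice \(w=\gamma\) gives \(\Theta\ge1\). For general \(w\), we have shown that
\[
|\hat w_i(b')-\hat w_i(a')|\le(\Theta-1)\bigl(3+|\hat w_i(a')|\bigr)\qquad(1\le i\le n).
\]
Since \(V_w=3\sqrt n+\norm{Q^{-1}\hat w}\), \(\norm{Q^{-1}}\le1\) and \(\norm Q\le\sqrt\kappa\),
\[
V_w(b')-V_w(a')\le(\Theta-1)\bigl(3\sqrt n+\norm{\hat w(a')}\bigr)\le\sqrt\kappa\,(\Theta-1)V_w(a').
\]
Bernoulli's inequality \(1+\sqrt\kappa(\Theta-1)\le\Theta^{\sqrt\kappa}\) completes the proof.
\end{proof}

The quantity \(V_w\) does not involve \(Q\). We can therefore change the basis from one time interval to the next without losing a constant, and the ratios \(J_b/J_a\) telescope.

\subsection{Stability of almost every trajectory}

To treat all small scales at once, we use a covering argument for tubes around trajectories. This idea comes from the maximal functions on skewed cylinders studied by Yang \cite{Yang}. In our case the property needed for the covering is supplied by stability at the preceding scale.

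\begin{theorem}
\label{thm:stability}
Assume \eqref{eq:standing} and \eqref{eq:global}, and let \(R>\ell\) and \(S>0\). There is a measurable function \(J:B_R\to[1,\infty)\) with \(\int_{B_R}J\le e^{nS}|B_R|\) such that the following holds for almost every \(y_0\in B_R\).

The inclusion \eqref{eq:flow} has a unique solution \(y\) on \([0,S]\) with \(y(0)=y_0\), and \(T(y(t))\) is a singleton for almost every \(t\). For all sufficiently small \(r>0\), every \(r\)-solution \(w\) on \([0,S]\) with \(\norm{w(0)-y_0}\le r\) satisfies
\begin{equation}
\label{eq:stability}
\max_{0\le t\le S}\norm{w(t)-y(t)}\le11\sqrt{n\kappa}\,e^S J(y_0)^{\sqrt\kappa}\,r.
\end{equation}
\end{theorem}

\begin{proof}
Fix \(\Lambda\ge1\) and \(\eps>0\), and take \(\sigma,\delta,Q(\cdot)\) from Proposition~\ref{prop:defect}. Choose a partition \(0=s_0<\dots<s_N=S\) of mesh at most \(\delta/(2R)\), and let \(\tau:=1/(4N\sqrt\kappa)\). Put
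\[
\Gamma_\Lambda:=\{\gamma\in\Gamma:\ J_0(\gamma)=1,\ J_S(\gamma)\le\Lambda\}.
\]
For \(\Pi\)-almost every \(\gamma\), each \(\gamma(s_j)\) is a Lebesgue point of \(\rho_{s_j}\) at which this density is positive. Hence there are \(r_0\in(0,\delta/\Lambda_3]\) and a Borel set \(G\subset\Gamma_\Lambda\), with \(\Pi(\Gamma_\Lambda\setminus G)\le\eps\), such that \eqref{eq:lebesgue} holds for all \(\gamma\in G\), all \(t=s_j\) and all \(r\le r_0\). Define
\[
\mathcal M(\gamma,\varrho):=\varrho^{-n}\int_0^S\sigma(B_\varrho(\gamma(t)))\dd t,\qquad
\theta:=\frac1{2n\sqrt\kappa\,c_1^n\Lambda_3^2}.
\]

\emph{Step 1: one scale.}
Let \(\gamma\in G\) and \(r\le r_0\) satisfy \(\mathcal M(\gamma,c_1\Lambda_3r)\le\theta\). We claim that every \(r\)-solution \(w\) on an interval \([t',S]\) with \(\norm{w(t')-\gamma(t')}\le r\) satisfies
\begin{equation}
\label{eq:onescale}
\max_{[t',S]}\norm{w-\gamma}\le11\sqrt{n\kappa}\,e^SJ_S(\gamma)^{\sqrt\kappa}\,r\le\Lambda_3r.
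\end{equation}
Apply Lemma~\ref{lem:box} on \([s_j,s_{j+1}]\) with the matrix \(Q(\gamma(s_j))\), and denote its constants by \(E_j\) and \(\Theta_j\). Proposition~\ref{prop:defect} gives
\[
\sum_jE_j\le c_1^n\Lambda_3^2\,\mathcal M(\gamma,c_1\Lambda_3r)\le\frac1{2n\sqrt\kappa},
\qquad\text{and so}\qquad
\prod_j\Theta_j^{\sqrt\kappa}\le e\,J_S(\gamma)^{\sqrt\kappa}.
\]
All factors are at least one, and \(V_w(t')\le4\sqrt n\). Thus, as long as \(V_w\le\Lambda_1\) on \([t',t]\),
\[
V_w(t)\le4e\sqrt n\,J_S(\gamma)^{\sqrt\kappa}<\Lambda_1.
\]
By continuity this bound holds up to time \(S\), which proves \eqref{eq:onescale}.

\emph{Step 2: all small scales.}
Let \(q:=2c_1\Lambda_3\), \(\varrho_k:=q^{-k}r_0\) and \(\theta':=q^{-n}\theta\). For \(k\ge0\), let \(G_k\) consist of those \(\gamma\in G\) for which \(k\) is the least index with \(\mathcal M(\gamma,\varrho_k)>\theta'\). Fubini's theorem and the bound \(\rho_t\le e^{nS}\) give
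\[
\Pi(G_0)\le Se^{nS}|B_1|\,\eps/\theta'.
\]
To each \(\gamma\in G_k\) with \(k\ge1\), attach the tube
\[
\{(t,y)\in[0,S]\times\R^n:\ \norm{y-\gamma(t)}<\varrho_k\}.
\]
Its \(\mathrm dt\otimes\sigma\)-measure exceeds \(\theta'\varrho_k^n\). For \(k=1,2,\dots\) in turn, select a maximal family of tubes of level \(k\) that are disjoint from one another and from those already selected. Each family is finite. If the selected tubes have central curves \(\gamma_i\) and levels \(k_i\), then
\[
\sum_i\varrho_{k_i}^n\le S\eps/\theta'.
\]

Let \(\gamma\in G_k\) with \(k\ge1\). Its tube meets a selected tube of level \(k_i\le k\). With \(r:=2\varrho_{k_i}\le r_0\), we thus have \(\norm{\gamma(t')-\gamma_i(t')}\le r\) at some time \(t'\). Since \(c_1\Lambda_3r=\varrho_{k_i-1}\), minimality of \(k_i\) gives \(\mathcal M(\gamma_i,c_1\Lambda_3r)\le\theta'\le\theta\). Step~1, with reference curve \(\gamma_i\) and \(w=\gamma\), shows that \(\norm{\gamma(S)-\gamma_i(S)}\le2\Lambda_3\varrho_{k_i}\). The density bound at time \(S\) now yields
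\[
\Pi\Bigl(\bigcup_{k\ge1}G_k\Bigr)\le e^{nS}|B_1|(2\Lambda_3)^n\,S\eps/\theta'.
\]

If \(\gamma\in G\) belongs to no \(G_k\), then \(\mathcal M(\gamma,\varrho)\le q^n\theta'=\theta\) for every \(\varrho\le r_0\). For such \(\gamma\), estimate \eqref{eq:onescale} holds for every \(r\le r_0/(c_1\Lambda_3)\). The constants \(\Lambda_3\) and \(\theta'\) do not depend on \(\eps\). Let \(\eps\downarrow0\) and then \(\Lambda\uparrow\infty\), using \eqref{eq:J}. We conclude that, for \(\Pi\)-almost every \(\gamma\), the first inequality in \eqref{eq:onescale} holds for all sufficiently small \(r\).

\emph{Step 3: initial points.}
The set where \(T\) is multivalued is null. By Fubini's theorem and Lemma~\ref{lem:measure}, \(\Pi\)-almost every curve spends zero time there. Choose a countable union of compact sets \(\Gamma'\subset\Gamma\), of full \(\Pi\)-measure, on which this property and the conclusion of Step~2 hold with \(J_S<\infty\). The initial points of \(\Gamma'\) form a Borel set that contains almost all of \(B_R\).

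A solution is an \(r\)-solution for every \(r>0\). Hence each \(\gamma\in\Gamma'\) is the only solution from \(\gamma(0)\). The continuous map \(\gamma\mapsto\gamma(0)\) is therefore injective on \(\Gamma'\) and has a Borel inverse. Set \(J(\gamma(0)):=J_S(\gamma)\), and \(J:=1\) elsewhere. The integral bound is \eqref{eq:J}.
\end{proof}

\subsection{The continuous-time limit}
\label{sec:main}

We now drop the global bounds and prove the main result.

\begin{theorem}
\label{thm:main}
Let \(g:\R^n\to\R\) be strongly convex with locally Lipschitz gradient, and let \(h:\R^n\to\R\) be convex. For Lebesgue-almost every \(x_0\in\R^n\), the following hold.
\begin{enumerate}
\item The inclusion \eqref{eq:flow} has exactly one maximal solution with \(x(0)=x_0\), defined on an interval \([0,S^*)\). For almost every \(t\), the function \(f\) is differentiable at \(x(t)\) and
\[
\frac{\dd}{\dd t}\grad g(x(t))=-\grad f(x(t)).
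\]
\item For every \(S<S^*\) there are \(C_0,\eta_0>0\) such that every run of mesh \(\eta\le\eta_0\), started at any \(x_0'\) with \(\norm{x_0'-x_0}\le\eta_0\), satisfies
\begin{equation}
\label{eq:main}
\max_{0\le t\le S}\bigl(\norm{x^\eta(t)-x(t)}+\norm{y^\eta(t)-y(t)}\bigr)\le C_0\bigl(\eta+\norm{x_0'-x_0}\bigr).
\end{equation}
\end{enumerate}
Suppose in addition that \eqref{eq:global} holds, and let \(R>\ell\), \(S>0\) and \(\lambda\ge1\). For all \(y_0=\grad g(x_0)\in B_R\) outside a set of measure at most \(e^{nS}\lambda^{-1/\sqrt\kappa}|B_R|\),
\begin{equation}
\label{eq:tail}
\limsup_{\eta\downarrow0}\ \sup\ \max_{0\le t\le S}\frac{\norm{y^\eta(t)-y(t)}}{\eta}\le46R\sqrt{n\kappa}\,e^S\lambda,
\end{equation}
where the supremum is over all runs of mesh \(\eta\) from \(x_0\).
\end{theorem}

\begin{proof}
Assume first that \eqref{eq:global} holds. Discard the null sets of Theorem~\ref{thm:stability} for all integers \(R>\ell\) and \(S\ge1\). Part~1 follows, with \(S^*=\infty\). For part~2, choose \(R\) with \(y_0\in B_R\), and apply \eqref{eq:stability} to the curve of Lemma~\ref{lem:run} with \(r=4R\eta+L\norm{x_0'-x_0}\). For small \(\eta_0\) this gives
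\[
\max_{[0,S]}\norm{y^\eta-y}\le2R\eta+11\sqrt{n\kappa}\,e^SJ(y_0)^{\sqrt\kappa}\bigl(4R\eta+L\norm{x_0'-x_0}\bigr).
\]
Since \(P\) is Lipschitz, \eqref{eq:main} follows. For given \(R\) and \(S\), the same estimate with \(x_0'=x_0\) and Markov's inequality for \(J\) give \eqref{eq:tail}.

In the general case we localize. For each integer \(j\ge1\), let \(h_j\) be the supremum of the affine functions that support \(h\) at points of \(\bar B_j\). Let \(\chi_j\) be a smooth compactly supported function equal to one on \(B_{2j}\), and set
\[
g_j:=\chi_jg+M_j\dist(\cdot,B_j)^2.
\]
Both terms have Lipschitz gradients. The squared distance is convex, and its Hessian is at least \(I\) outside \(B_{2j}\). So \(g_j\) is \(\mu\)-strongly convex when \(M_j\) is large. The pair \((g_j,h_j)\) satisfies \eqref{eq:standing} and \eqref{eq:global}, and agrees with \((g,h)\) on \(B_j\). Let \(x_0\) lie outside the exceptional sets of all these pairs.

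Any two solutions from \(x_0\) on a compact interval stay, in primal coordinates, in some \(B_j\). They solve the inclusion for \((g_j,h_j)\) and therefore coincide. This gives part~1. For part~2, choose \(j\) with \(x([0,S])\subset B_j\). The two dual fields agree on the open set \(\Omega:=\grad g(B_j)\), which contains the compact set \(y([0,S])\). Given a run for \((g,h)\), keep its dual iterates up to and including the first one outside \(\Omega\), and continue it as a run for \((g_j,h_j)\). By the first part of the proof, the modified interpolant stays in \(\Omega\) on \([0,S]\) when \(\eta_0\) is small. The two interpolants then agree on \([0,S]\), and \eqref{eq:main} follows.
\end{proof}

If \(g\in C^2\), part~1 says that \eqref{eq:smooth} holds at almost every time, although \(h\) may be nonsmooth. If \(f\) has bounded sublevel sets, then \(S^*=\infty\) by Proposition~\ref{prop:energy}. The constants \(C_0\) and \(\eta_0\) depend on \(x_0\) and \(S\), and the proof does not quantify \(\eta_0\).

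\section{Sharpness of the Rate and the Hypotheses}
\label{sec:sharp}

\begin{example}
Let \(n=1\), \(g(x)=x^2/2\) and \(h(x)=|x|\). From \(x_0=0\), every curve \(\pm(1-e^{-(t-t_0)^+})\) with \(t_0\ge0\) is a solution, so the null set in Theorem~\ref{thm:main} is needed. From \(x_0>0\), constant steps give \(x_k=1+(x_0-1)(1-\eta)^k\). The error at time \(t=k\eta\) is \(\frac12|x_0-1|te^{-t}\eta+O(\eta^2)\), so the order in \eqref{eq:main} is optimal.
\end{example}

If \(\grad h\) is locally Lipschitz and \(g\) is any strongly convex function, then \(T\) is locally Lipschitz and the classical theory applies. Together with Theorem~\ref{thm:main}, this shows that a locally Lipschitz gradient of \emph{either} component suffices for a first-order limit almost everywhere. We now show that a logarithmic loss in both components can destroy the limit. The construction alternates shears on accumulating layers, in the spirit of the multiscale counterexamples of Aizenman \cite{Aizenman} and Depauw \cite{Depauw}. The additional task is to realize these shears by a pair of convex functions.

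\begin{theorem}
\label{thm:counter}
There are strongly convex \(g,h\in C^1(\R^3)\), a constant \(C\), and a nonempty open set \(U\) with the following properties.
\begin{enumerate}
\item For \(0<d=\norm{x-x'}\le\frac12\),
\[
\norm{\grad g(x)-\grad g(x')}+\norm{\grad h(x)-\grad h(x')}\le Cd\log^8(1/d).
\]
\item From every \(x_0\in U\), the constant-step interpolants \(x^\eta\) are uniformly bounded on \([0,10]\) for small \(\eta\), but \(x^\eta(10)\) has no limit as \(\eta\downarrow0\). Moreover, \eqref{eq:flow} has more than one solution from \(x_0\).
\end{enumerate}
\end{theorem}

\begin{proof}
Write primal points as \((s,v_1,v_2)\) and dual points as \((\tau,p_1,p_2)\). Implied constants do not depend on \(k\), \(\eta\), \(\eps\), or on the integer \(k_0\) below, which is taken sufficiently large.

\emph{Step 1: periodic profiles.}
Choose a smooth \(1\)-periodic function \(a\) of mean zero that is positive on \((\frac18,\frac14)\), negative on \((\frac14,\frac78)\), and zero elsewhere in \([0,1]\). The functions \(a\) and \(a(\cdot+\frac12)\) have no common zero, so after scaling
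\begin{equation}
\label{eq:a}
a(u)^2+a(u+\tfrac12)^2\ge1\qquad(u\in\R).
\end{equation}
Choose also a smooth \(1\)-periodic function \(\psi\) of mean one, with \(0\le\psi\le5\) and \(\psi=0\) on \([\frac18,\frac78]\). For \(\eps\in(0,1)\), let \(\Phi_\eps\) be the inverse of a primitive of \(\eps+(1-\eps)\psi\). Select the primitive so that the \(1\)-periodic function \(\Phi_\eps-\mathrm{id}\) has mean zero. Then \(|\Phi_\eps-\mathrm{id}|\le1\) and \(\frac15\le\Phi_\eps'\le\eps^{-1}\). The functions
\[
\Psi_\eps(u):=\int_0^u(\Phi_\eps-\mathrm{id}),\qquad A_\eps(u):=\eps\int_0^{\Phi_\eps(u)}a
\]
are smooth and \(1\)-periodic, and they satisfy
\[
|\Psi_\eps|\le1,\qquad A_\eps'=a\circ\Phi_\eps,\qquad
A_\eps^{(e)}=O(\eps^{1-e})\ \ (e=0,1,2),\qquad
\Phi_\eps'=\eps^{-1}\ \text{on }\supp A_\eps.
\]

\emph{Step 2: the convex functions.}
For \(k\ge k_0\), put
\[
r_k:=1/k!,\qquad l_k:=k^3r_k,\qquad \eps_k:=k^{-8}.
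\]
Let \((i,j)=(i(k),j(k))\) be \((2,1)\) for even \(k\) and \((1,2)\) for odd \(k\). Split \([\frac1{k+1},\frac1k]\) into two halves, indexed by \(\nu=0,1\). In the interior of each half place a cutoff \(0\le\chi_{k\nu}\le1\), and a bump \(\theta_{k\nu}\ge0\) of integral one supported in the interior of \(\{\chi_{k\nu}=1\}\). Take both to be rescaled copies of fixed smooth compactly supported functions, so that \(\chi_{k\nu}^{(e)}=O(k^{2e})\) and \(\theta_{k\nu}^{(e)}=O(k^{2e+2})\). With \(\phi_0(u)=\sin2\pi u\) and \(\phi_1(u)=\cos2\pi u\), define
\[
G_{k\nu}:=\chi_{k\nu}(s)\,l_k^2\,\Psi_{\eps_k}\Bigl(\frac{v_i}{l_k}+\frac\nu2\Bigr),\qquad
F_{k\nu}:=\theta_{k\nu}(s)\,r_kl_k\,A_{\eps_k}\Bigl(\frac{v_i}{l_k}+\frac\nu2\Bigr)\phi_\nu\Bigl(\frac{v_j}{r_{k+1}}\Bigr),
\]
and set
\[
g:=\tfrac12(s^2+v_1^2+v_2^2)+\sum_{k,\nu}G_{k\nu},\qquad
h:=g+\sum_{k,\nu}F_{k\nu}+s+\tfrac14\bigl((s+v_1)^-\bigr)^2.
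\]

On the \(k\)th layer, \(\Hess g\) differs by \(O(k^2l_k)\) from a diagonal matrix with entries in \([\frac15,k^8]\). On \(\supp F_{k\nu}\) it equals \(W^2\), where \(W\) is diagonal with entry \(k^4\) for \(v_i\) and entry \(1\) for the other two variables. We have \(F_{k\nu}=O(k^{-3}r_k^2)\). Up to order two, each derivative in \(s\), \(v_i\) or \(v_j\) multiplies this bound by \(k^2\), \(k^5/r_k\) or \(k/r_k\), respectively. Therefore
\[
\norm{W^{-1}\Hess F_{k\nu}W^{-1}}=O(1/k).
\]
It follows that the smooth partial sums of \(g\) and of \(g+\sum F_{k\nu}\) have Hessians at least \(\frac16I\). They converge in \(C^1\), because \(G_{k\nu}\), \(F_{k\nu}\) and their gradients are \(O(l_k)\). So \(g\) and \(h\) are strongly convex and \(C^1\).

Over a distance \(d\le\frac12\), the gradients of \(G_{k\nu}\) and \(F_{k\nu}\) change by \(O(\min\{l_k,k^8d\})\). This is \(O(d\log^8(1/d))\): use the second bound when \(k\le\log(1/d)\), and \(l_k=O(e^{-k})\) otherwise. At most two pairs \((k,\nu)\) contribute at two given points. This proves part~1.

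\emph{Step 3: the dual field.}
Damped DCA is Euler's method for the continuous field \(b=(b_0,b_1,b_2)=\grad(h-g)\circ(\grad g)^{-1}\). The bijection \(\grad g\) is the identity outside \(\{0<s<1/k_0\}\), and \(|p_1-v_1|\le1\) everywhere. For \(s\in\supp\theta_{k\nu}\), it maps the plane at level \(s\) onto itself by
\[
p_j=v_j,\qquad \frac{p_i}{l_k}+\frac\nu2=\Phi_{\eps_k}\Bigl(\frac{v_i}{l_k}+\frac\nu2\Bigr).
\]
In the dual region \(\Omega:=\{p_1\ge1,\ \tau+p_1\ge0\}\) we have \(s+v_1\ge0\), so the last term of \(h\) does not contribute. There \(b=(1,0,0)\), unless \(\tau\in\supp\theta_{k\nu}\) for some \(k,\nu\), in which case
\begin{equation}
\label{eq:shear}
b_0=1+O(r_k^2),\qquad
b_i=\theta_{k\nu}(\tau)\,r_k\,a\Bigl(\frac{p_i}{l_k}+\frac\nu2\Bigr)\phi_\nu\Bigl(\frac{p_j}{r_{k+1}}\Bigr),\qquad
b_j=O(r_k/k^2).
\end{equation}

\emph{Step 4: an initial error of order \(\eta\).}
Fix an initial point in
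\[
U:=\{-\tfrac12<s+v_1<0,\ \ 2<v_1<3,\ \ |v_2|<1\}.
\]
Denote the dual iterates by \((\tau^m,p^m)\). Let \(u^m:=\tau^m+p_1^m\) and \(t_*:=-\log(1+u^0)\in(0,\log2)\). While \(u^m<0\) and \(\tau^m<0\), the coordinate \(p_2\) is constant and
\[
1+u^{m+1}=(1+\eta)(1+u^m),\qquad \tau^{m+1}-p_1^{m+1}=\tau^m-p_1^m+\eta.
\]
Let \(N\) be the first index with \(u^N\ge0\). Then \(N\eta=t_*+O(\eta)\). Since \(\tau^0<-2\), the iterates stay in \(\{\tau<-1\}\) up to that index when \(\eta\) is small. From \(0\le u^N\le\eta\) and \(\log(1+u^N)=N\log(1+\eta)-t_*\), we get \(u^N-N\eta=-t_*-t_*\eta/2+O(\eta^2)\). Consequently
\begin{equation}
\label{eq:seed}
p^N=\bar p-\tfrac14t_*\eta\,e_1+O(\eta^2),
\end{equation}
where \(\bar p\) does not depend on \(\eta\) and \(\bar p_1=(p_1^0-\tau^0-t_*)/2>\frac32\).

From then on, \(p\) is constant while \(\tau\le0\), and its speed is always \(O(k_0^2r_{k_0})\) by \eqref{eq:shear}. So the interpolant remains in \(\Omega\), and stays bounded, up to time \(10\). Also \(\frac12\le\dot\tau\le2\) throughout, and \(\tau^0>-\frac72\), so \(\tau(10)>1\). Let \(q_k(\eta)\in\R^2\) be the value of \(p\) when the interpolant crosses the level \(\tau=1/k\). The crossing is unique, and \(q_k\) is continuous in \(\eta\).

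\emph{Step 5: amplification.}
Suppose that \(\eta\le r_k\). A step is then much shorter than the distance from the supports of the bumps to the levels \(1/(k+1)\) and \(1/k\). Between these levels, only nodes with \(\tau\in\supp\theta_{k0}\cup\supp\theta_{k1}\) move \(p\), and their steps take total time \(O(k^{-2})\). By \eqref{eq:shear}, \(p_i\) varies by \(O(r_k)=O(l_k/k^3)\), and \(p_j\) varies by \(O(r_k/k^4)=O(r_{k+1}/k^3)\). The Riemann sums satisfy \(\sum_m\eta\,\theta_{k\nu}(\tau^m)=1+O(k^2r_k)\). Hence
\begin{equation}
\label{eq:stage}
q_k=q_{k+1}+r_k\Sigma_k(q_{k+1})\,e_i+O(r_k/k^3),\qquad
\Sigma_k(p):=\sum_{\nu=0}^1a\Bigl(\frac{p_i}{l_k}+\frac\nu2\Bigr)\phi_\nu\Bigl(\frac{p_j}{r_{k+1}}\Bigr).
\end{equation}

Take a large even integer \(K\), let \(\bar\eta_K:=\sqrt K\,r_{K+1}\le r_K\), and consider the connected sets \(Z_k:=q_k((0,\bar\eta_K])\). We prove by downward induction that, for \(k=K,K-1,\dots,k_0-1\),
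\begin{equation}
\label{eq:induction}
\diam Z_{k+1}\le r_k/10,\qquad\text{and the \(j(k)\)th projection of \(Z_{k+1}\) has length }>r_{k+1}.
\end{equation}

Layer \(K+1\) moves \(p\) at speed \(O(K^2r_{K+1})\) for time \(O(K^{-2})\). All finer layers together move it at speed \(O(K^2r_{K+2})\) for time \(O(K^{-1})\). Thus \(q_{K+1}=p^N+O(r_{K+1})\). By \eqref{eq:seed}, both the diameter of \(Z_{K+1}\) and the length of its first projection are \((t_*/4+o(1))\sqrt K\,r_{K+1}\). Since \(j(K)=1\), this gives \eqref{eq:induction} for \(k=K\) when \(K\) is large.

Assume \eqref{eq:induction} for some \(k\ge k_0\). On \(Z_{k+1}\), the two coefficients \(a(p_i/l_k+\nu/2)\) are constant up to \(O(k^{-3})\), while \(p_j/r_{k+1}\) covers a full period. By \eqref{eq:a}, the oscillation of \(\Sigma_k\) on \(Z_{k+1}\) is at least \(2-O(k^{-3})\). By \eqref{eq:stage}, the \(i(k)\)th projection of \(Z_k\) therefore has length at least
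\[
\bigl(2-\tfrac1{10}-O(k^{-3})\bigr)r_k>r_k.
\]
Also \(\diam Z_k=O(r_k)\), which is at most \(r_{k-1}/10\). Since \(i(k)=j(k-1)\), the induction is complete.

Beyond the level \(1/k_0\), the vector \(p\) is constant and primal and dual coordinates agree. So the set \(\{x^\eta(10):0<\eta\le\bar\eta_K\}\) has diameter greater than \(r_{k_0}\) for every large even \(K\). As \(\bar\eta_K\to0\), the family \(x^\eta(10)\) has at least two cluster values. The dual interpolants are equi-Lipschitz, and each of their uniform cluster points solves \(\dot y=b(y)\) because \(b\) is continuous. Hence there are at least two solutions from \(x_0\).
\end{proof}

Adding the same strongly convex quadratic in further variables to \(g\) and \(h\) extends the counterexample to every dimension \(n\ge3\).

\section{Conclusion}

The continuous-time description of damped DCA needs no smoothness of the subtracted component. When the strongly convex component has a locally Lipschitz gradient, almost every initial point determines a single trajectory, and every subgradient rule approximates it to first order. The reason is that nearby trajectories can separate only where volume expands, and the total expansion is finite. Theorem~\ref{thm:counter} shows that Lipschitz continuity of \(\grad g\) cannot be replaced by H\"older continuity of any order below one when \(n\ge3\). We do not know whether such a failure occurs in the plane, or whether the tail exponent \(1/\sqrt\kappa\) in Theorem~\ref{thm:main} is optimal.

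\end{document}
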